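# Sharp Path-Length Bounds on the $n$-Dimensional Sphere for Global Exponential Stabilization with Nonnegative Thrust, with Applications to Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the thrust direction of a vectored-thrust system must travel on $\mathbb S^n$. The system is a chain of $m$ integrators under a constant nonzero load. Its inputs are an angular velocity and a thrust that is nonnegative but not bounded above. Over all globally exponentially stabilizing controllers, the infimum of the worst-case path length is exactly $(m+1)\pi$, and a synergistic hybrid controller with bounded angular velocity comes arbitrarily close to it. For setpoint regulation of a quadrotor the value is $3\pi$, against $\pi$ if the initial state lies in a known compact set. For the quadrotor we also find the infimal path length between two states in a given time, outside a degenerate case, and the resulting trade-off between path length and transfer time.

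## 1 Introduction

### 1.1 Motivation and Problem Statement

In this paper, we study the length of the path traced on the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ by the thrust direction $x$ of the system

$$q^{(m)}=ux-h,\qquad x=Rr,\qquad \dot R=R\Omega. \tag{1}$$

Here $m,n\ge1$, $q\in\mathbb R^{n+1}$ and $R\in\mathrm{SO}(n+1)$. The body axis $r\in\mathbb S^n$ and the load $h\neq0$ are constant. The inputs are the thrust $u$ and the skew-symmetric angular velocity $\Omega$. For $m=n=2$ and $h=-g$, where $g$ is gravity, (1) is the quadrotor model used by Casau et al. (2019). The case $m=1$ describes velocity regulation, and $m=3$ adds the integral of the position to the state.

Casau et al. (2019) extended the synergistic feedback of Mayhew and Teel (2013) in two directions. On the sphere alone, they obtained global exponential stability, with solutions that follow a minimal geodesic after a jump and therefore travel at most $\pi$. For the quadrotor, they obtained exponential tracking from any prescribed compact set of position and velocity errors. It is natural to ask whether the whole vehicle can have both properties of the sphere controller: global exponential stability and a path of length about $\pi$. We show that with nonnegative thrust it cannot, and we find the constant that replaces $\pi$.

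More recent designs provide saturated hybrid tracking (Martins et al., 2026), predictive tracking with semi-global guarantees (Yang et al., 2026), and practical tracking with unidirectional thrust (Willebeek-LeMair and Woolsey, 2026). Flips appear in numerically computed time-optimal maneuvers of a planar quadrotor (Hehn et al., 2012). To our knowledge, no earlier work determines the total rotation that stabilization requires.

### 1.2 Contributions

*A lower bound for every controller:* Theorem 1 shows that global exponential stabilization of (1) forces a worst-case path length of at least $(m+1)\pi$ whenever the thrust is bounded below. Thus each integrator costs one half turn.

*A matching hybrid controller:* for each $\eta>0$, Theorem 2 gives a globally exponentially stabilizing controller under which every unperturbed solution has path length at most $(m+1)\pi+\eta$. The angular velocity is bounded, and the thrust is nonnegative with linear growth. Unbounded thrust is unavoidable, since otherwise $q^{(m-1)}$ changes at a bounded rate.

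*An analogue of geodesic distance for the quadrotor:* for nonnegative thrust without an upper bound, Theorem 3 shows that the infimal path length of a transfer is the length of an explicit spherical polygon with three sides, provided that its two inner vertices are defined.

*The price of a shorter path:* under the same assumption on the thrust, Theorem 4 gives the worst-case time needed to reach hover from errors of size $\rho$ with path length at most $\Lambda$. It is of order $\rho$ for $\pi<\Lambda\le2\pi$ and of order $\sqrt\rho$ for $2\pi<\Lambda<3\pi$, with sharp constants. It is arbitrarily short for $\Lambda\ge3\pi$.

Section 2 collects notation and two classical tools. Section 3 treats feedback stabilization of (1), Section 4 treats open-loop transfers of the quadrotor, and Section 5 concludes. Two estimates are deferred to the Appendix.

## 2 Preliminaries

For nonzero vectors, $\hat a:=a/|a|$, and $\angle(a,b)\in[0,\pi]$ is the angle between $a$ and $b$. The length of a curve $x$ is $\ell(x)$, and $\operatorname{Var}$ denotes total variation. The symbols $\mathbb P$ and $\mathbb E$ refer to a vector $a$ distributed uniformly on $\mathbb S^n$.

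Let $z:=(q,\dot q,\dots,q^{(m-1)})$. A *trajectory* is a solution to $q^{(m)}=ux-h$ with $u$ locally integrable and $x$ continuous in $\mathbb S^n$. Our lower bounds hold for trajectories, so they also apply to vehicles with torque inputs. A controller of any kind is *globally exponentially stabilizing* if solutions exist from every initial state, maximal solutions are defined for all $t\ge0$, and there are $k,\lambda>0$ such that every solution satisfies

$$|z(t)|+|x(t)-\hat h|\le ke^{-\lambda t}\big(|z(0)|+|x(0)-\hat h|\big). \tag{2}$$

Hybrid systems are understood as in Goebel et al. (2012). The hybrid basic conditions hold if the flow and jump sets are closed, the flow map is continuous, and the jump map is outer semicontinuous, locally bounded and nonempty on the jump set. Our jumps change only a controller variable, so we write $z$ and $R$ as functions of $t$.

For a continuous curve $x$ in $\mathbb S^n$, let $S_x(a)$ be the number of sign changes of $a^\top x$. This is the supremum of the integers $k\ge0$ for which there are $t_0<\dots<t_k$ with $a^\top x(t_{j-1})\,a^\top x(t_j)<0$ for $1\le j\le k$. The first lemma is Crofton's formula, which Milnor (1950) applied to total curvature and Edelman and Kostlan (1995) to zeros of polynomials.

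**Lemma 1.** *Each continuous curve $x$ in $\mathbb S^n$ satisfies $\ell(x)=\pi\,\mathbb E\,S_x(a)$.*

*Proof.* For nonzero $b_1,b_2$,

$$\mathbb P\big(a^\top b_1\,a^\top b_2<0\big)=\angle(b_1,b_2)/\pi. \tag{3}$$

Hence the length of an inscribed geodesic polygon is $\pi$ times the expected number of sign changes along its vertices. Take nested finite sets of times with dense union. The polygon lengths increase to $\ell(x)$. For almost every $a$, none of these times is a zero of $a^\top x$, and the counts increase to $S_x(a)$ by continuity. Monotone convergence completes the proof. ∎

The second lemma is a standard device for Chebyshev systems (cf. Karlin and Studden, 1966). A *$j$-pattern* of a function $\varphi$ is a sequence $t_1<\dots<t_j$ with $(-1)^i\varphi(t_i)>0$ for each $i$.

**Lemma 2.** *If a continuous $\varphi:[0,T]\to\mathbb R$ has no $m$-pattern, then there are $\tau_1,\dots,\tau_{m-1}\in[0,T]$ such that $\varphi(t)\prod_{j=1}^{m-1}(\tau_j-t)\ge0$ on $[0,T]$.*

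*Proof.* Let $\tau_0:=0$. For $j\ge1$, let $\tau_j$ be the infimum of the last points of $j$-patterns, or $T$ if there is none. Then $\tau_0\le\dots\le\tau_m=T$. If $\tau_j<t<\tau_{j+1}$, then $(-1)^j\varphi(t)\ge0$, because otherwise $t$ would end a $(j+1)$-pattern. The product has sign $(-1)^j$ at such $t$. Continuity covers the remaining points. ∎

## 3 Path Length on $\mathbb S^n$ under Global Exponential Stabilization

### 3.1 Lower bound

**Theorem 1.** *Let $u_0\ge0$, $\rho>0$ and $x_0:=(-1)^{m+1}\hat h$. Consider a trajectory with $u\ge-u_0$, $z(0)=(\rho x_0,0,\dots,0)$, $x(0)=x_0$ and $x(t)\to\hat h$. For each $T>0$,*

$$\ell(x)\ge(m+1)\pi\,\mathbb P\big(|a^\top\hat h|>d_T\big),\qquad d_T:=\frac1\rho\Big((u_0+|h|)T^m+\sum_{j=0}^{m-1}T^j|q^{(j)}(T)|\Big). \tag{4}$$

*Consequently, for every globally exponentially stabilizing controller whose thrust is bounded below, the supremum of $\ell(x)$ over all solutions is at least $(m+1)\pi$.*

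*Proof.* Fix $a\in\mathbb S^n$ with $a^\top x_0>d_T$. Suppose that $a^\top x$ has no $m$-pattern on $[0,T]$. Take $\tau_j$ from Lemma 2 and let

$$P(t):=\frac1{(m-1)!}\prod_{j=1}^{m-1}(\tau_j-t).$$

On $[0,T]$ we have $P\,a^\top x\ge0$, $|P^{(j)}|\le T^{m-1-j}$ for $j\le m-1$, and $P^{(m-1)}=(-1)^{m-1}$. Since $u\ge-u_0$,

$$\int_0^TP\,a^\top q^{(m)}\,dt\ge-(u_0+|h|)T^m.$$

Integration by parts gives

$$\int_0^TP\,a^\top q^{(m)}\,dt=-\rho\,a^\top x_0+\sum_{j=0}^{m-1}(-1)^jP^{(j)}(T)\,a^\top q^{(m-1-j)}(T).$$

Together these imply $a^\top x_0\le d_T$, a contradiction.

Thus $a^\top x$ is positive at $t=0$, then has an $m$-pattern, and has sign $(-1)^{m+1}$ for large $t$. It follows that $S_x(a)\ge m+1$. Since $S_x(-a)=S_x(a)$, Lemma 1 yields (4).

Under (2), $|z(T)|\le k(\rho+2)e^{-\lambda T}$. With $T=\rho^{1/(2m)}$ we obtain $d_T\to0$ as $\rho\to\infty$, which proves the last assertion. ∎

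The lower bound on $u$ is essential to this example. Without it, one could turn $x$ to $\hat h$ with the thrust off and then apply scalar linear feedback along $h$, for a path length of at most $\pi$.

### 3.2 Construction of the hybrid controller

Let $\gamma>0$. Passing to the time $\gamma t$ and the variables $\gamma^mq/|h|$, $u/|h|$ and $\Omega/\gamma$ turns (1) into the same system with load $\hat h$, and preserves path lengths. We therefore assume $|h|=1$ and keep $\gamma$ as a free time scale.

We first choose a linear thrust command with poles $-1,\dots,-m$. Let

$$\chi(s):=\prod_{j=1}^m(s+j),\qquad \chi_j(s):=\frac{\chi(s)}{s+j},\qquad c_j:=\frac{(-j)^m}{\chi_j(-j)},\qquad c:=\sum_{j=1}^m|c_j|.$$

The $\chi_j$ form a basis of the polynomials of degree less than $m$, so the vectors $w_j:=c_j\chi_j(d/dt)q$ are linear coordinates for $z$. Define

$$\|z\|:=\sum_j|w_j|,\qquad N:=1+\|z\|,\qquad f:=h+\sum_jw_j,\qquad u:=|f|,\qquad \xi:=ux-f. \tag{5}$$

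Thus $f$ is the commanded thrust, $|f|\le N$, and $\xi$ is the thrust error. Lagrange interpolation gives $s^m-\chi(s)=\sum_jc_j\chi_j(s)$. Hence $\chi(d/dt)q=\xi$ and

$$\dot w_j=-jw_j+c_j\xi. \tag{6}$$

In particular, almost everywhere,

$$\tfrac d{dt}\|z\|\le-\|z\|+c|\xi|,\qquad \max\{|\dot f|,|\dot N|\}\le\|\dot z\|\le m\|z\|+c|\xi|. \tag{7}$$

If $\xi$ were zero, $f$ would be a polynomial of degree at most $m$ in $e^{-t}$. By Lemma 1, $\hat f$ would then travel at most $m\pi$, leaving $\pi$ for the initial alignment. The difficulty is to keep this bound when $\xi\ne0$, because the transient can be arbitrarily long and $f$ can vanish.

To steer $x$ towards $\hat f$, we use the potential function of Casau et al. (2019) with unit weight and a small index set. Given $\beta\in(0,1)$, let $\mathcal Q:=\{y\in\mathbb S^n:|y+r|\le\beta\}$ and $L:=(2+\beta)/(2-\beta)$. For $(X,y)\in\mathbb S^n\times\mathcal Q$, let

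$$V(X,y):=\frac{1-r^\top X}{2-(r+y)^\top X},\qquad \nu(X):=\min_{y\in\mathcal Q}V(X,y),\qquad \mu:=V-\nu.$$

We have $V\in[0,1]$, with $V=0$ exactly when $X=r$ and $V=1$ exactly when $X=y$. The function $\nu$ is continuous, and it is less than $1$ because $\mathcal Q$ has more than one point. Fix $\delta\in(0,1-\max\nu)$, and define

$$\theta:=2\arcsin\sqrt V\in[0,\pi].$$

We write $\nabla$ for the gradient on $\mathbb S^n$ with respect to $X$. The next lemma shows that $\theta$ behaves almost like arc length when $\beta$ is small.

**Lemma 3.** *The following hold.*

1. *If $X\notin\{r,y\}$, then $\nabla V=\frac12\sin\theta\,\nabla\theta$ and $1/L\le|\nabla\theta|\le L$.*
2. *The function $\theta(\cdot,y)$ is $L$-Lipschitz for the distance $\angle$, and $\frac12|X-r|\le\theta\le2L|X-r|$.*
3. *There is $b>0$ such that $\mu\le\delta$ implies $X\ne y$ and $|\nabla V|\ge b\theta$.*

*Proof.* Let $J:=2-(r+y)^\top X$. The Euclidean gradient of $V$ is $(Vy-(1-V)r)/J$, and its component along $X$ is $(2V-1)/J$. Therefore

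$$|\nabla V|^2=V(1-V)|r-y|^2/J^2,$$

as in Lemma 1 of Casau et al. (2019). Since $V=\sin^2(\theta/2)$, we obtain $|\nabla\theta|=|r-y|/J$. Both $|r-y|$ and $J$ lie in $[2-\beta,2+\beta]$, which proves item 1.

Integration along geodesics gives the Lipschitz bound, so $\theta\le L\angle(X,r)\le2L|X-r|$. Also $|X-r|^2=2JV\le6(\theta/2)^2$. This proves item 2.

If $\mu\le\delta$, then $V\le\max\nu+\delta<1$, so $\theta\le\theta^*$ for a constant $\theta^*\in(0,\pi)$. Item 3 follows with $b=\sin\theta^*/(2L\theta^*)$. ∎

Given $\varepsilon,\kappa>0$, let $X:=R^\top\hat f$ whenever $f\ne0$. The controller has state $y\in\mathcal Q$, which is constant during flows. It applies the thrust in (5) and

$$\Omega:=\kappa\sigma\,\big(\nabla V\,X^\top-X\,\nabla V^\top\big),\qquad \sigma:=\min\Big\{1,\max\Big\{0,\frac{|f|}{\varepsilon N}-1\Big\}\Big\}, \tag{8}$$

with $\Omega:=0$ if $f=0$. Its flow set, jump set and jump map are

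$$\begin{aligned}C&:=\{|f|\le\varepsilon N\}\cup\{|f|\ge\varepsilon N,\ \mu(X,y)\le\delta\},\\ D&:=\{|f|\ge\varepsilon N,\ \mu(X,y)\ge\delta\},\qquad y^+\in\operatorname*{arg\,min}_{\bar y\in\mathcal Q}V(X,\bar y).\end{aligned} \tag{9}$$

Switching off the attitude loop near $f=0$ is an idea of Hua et al. (2009). Here the threshold grows with the state.

Let $\omega$ be the operator norm of $\Omega$. Then $\omega=\kappa\sigma|\nabla V|$ is bounded, and $|\dot x|\le\omega$. During flows with $|f|>\varepsilon N$, we have $\mu\le\delta$ and $\dot X=-\kappa\sigma\nabla V+R^\top\frac d{dt}\hat f$. At almost all such times, Lemma 3 gives

$$\dot\theta\le-\frac\omega L+L\Big|\frac{d\hat f}{dt}\Big|,\qquad \omega\ge\kappa\sigma b\,\theta. \tag{10}$$

At $X=r$ we have $\omega=0$, and the first inequality follows from the Lipschitz bound.

### 3.3 Stability and path length

**Proposition 1.** *The closed loop (1), (5), (8), (9) satisfies the hybrid basic conditions. If $\varepsilon\le\min\{1/8,1/(128c)\}$, then for all sufficiently large $\kappa$ the controller is globally exponentially stabilizing with $\lambda=1/2$.*

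*Proof.* The basic conditions follow from continuity of $V$, $\mu$ and the inputs, and compactness of $\mathcal Q$. The complement of $D$ is open in the state space and contained in $C$, and the flow map has linear growth. Hence maximal solutions are complete and are bounded on bounded intervals of $t$. Jumps land in the closed set $\{|f|\ge\varepsilon N,\ \mu=0\}$, which is disjoint from $D$. On compact sets these two sets are a positive distance apart, so jump times do not accumulate.

Let $\psi:=\max\{0,|f|-2\varepsilon N\}$ and $E:=\psi\theta$, with $E:=0$ where $\psi=0$. We claim that

$$|\xi|\le4E+32\varepsilon\|z\|. \tag{11}$$

If $|f|\ge4\varepsilon N$, then $|f|\le2\psi$, so $|\xi|=|f||X-r|\le4E$. Otherwise $1-\|z\|\le|f|\le N/2$, so $\|z\|\ge1/3$ and $N\le4\|z\|$. In that case $|\xi|\le2|f|\le32\varepsilon\|z\|$.

From (7) and (11),

$$\tfrac d{dt}\|z\|\le-\tfrac34\|z\|+4cE,\qquad \|\dot z\|\le(m+1)\|z\|+4cE.$$

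Where $\psi>0$, we have $\sigma=1$, $|\dot\psi|\le2\|\dot z\|$ and $\psi|\frac d{dt}\hat f|\le\|\dot z\|$. Thus (10) gives

$$\dot E\le-\frac{\kappa b}LE+(L+2\pi)\|\dot z\|\le-\frac{\kappa b}LE+K(\|z\|+E),$$

where $K:=(L+2\pi)\max\{m+1,4c\}$. This also holds almost everywhere on $\{\psi=0\}$, because $E$ is locally Lipschitz along flows and vanishes there. The function $W:=\|z\|+E/(4K)$ therefore satisfies

$$\dot W\le-\tfrac12\|z\|+\Big(4c+\frac14-\frac{\kappa b}{4KL}\Big)E\le-\tfrac12W$$

for large $\kappa$. It does not increase at jumps.

Finally, $|\xi-(x-h)|\le2\|z\|$, and $E\le2L|\xi|$ by Lemma 3. Together with (11), these show that $W$ is bounded above and below by positive multiples of $|z|+|x-h|$. This proves (2). ∎

**Theorem 2.** *Let $|h|=1$ and $\eta>0$. There are $\beta,\delta,\varepsilon,\kappa$ such that the controller (5), (8), (9) is globally exponentially stabilizing and every solution satisfies*

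$$\ell(x)\le\int_0^\infty\omega\,dt\le(m+1)\pi+\eta. \tag{12}$$

*In addition, $\ell(x)\le\pi+\eta$ whenever $\|z(0)\|\le\varepsilon$.*

*Proof.* Fix $\beta$ such that $L^2(m+1)\pi<(m+1)\pi+\eta$, and fix $\delta$ as above. We take $\varepsilon$ small and then $\kappa$ large, within the range of Proposition 1. Constants in $O(\cdot)$ depend only on $m$ and $n$. Let

$$\vartheta:=\varepsilon^{1/(2m)},\qquad \Delta:=4c\varepsilon\vartheta,\qquad I(T):=\int_0^T\frac{|\xi|}N\,dt,$$

and assume that $\Delta\le\varepsilon/8$. We prove that, for every solution and every $T>0$,

$$I(T)\le\varepsilon\vartheta\quad\Longrightarrow\quad\int_0^T\omega\,dt\le(m+1)\pi+\eta\ \text{ and }\ I(T)<\varepsilon\vartheta. \tag{13}$$

Since $I$ is continuous and $I(0)=0$, it then never reaches $\varepsilon\vartheta$, and (12) follows.

Suppose that $I(T)\le\varepsilon\vartheta$. Lemma A.1 provides vectors $\alpha_j$ such that the functions

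$$\bar f:=h+\sum_{j=1}^m\alpha_je^{-jt},\qquad \bar N:=1+\sum_{j=1}^m|\alpha_j|e^{-jt} \tag{14}$$

satisfy, on $[0,T]$,

$$\sup\frac{|f-\bar f|}{\bar N}\le\Delta,\qquad \operatorname{Var}\frac{f-\bar f}{\bar N}\le\Delta,\qquad \sup\Big|\frac N{\bar N}-1\Big|\le\Delta. \tag{15}$$

*Step 1: the commanded thrust is rarely small.* If $|f|\le2\varepsilon N$, then $|\bar f|\le3\varepsilon\bar N$ by (15). By Lemma A.2, the set of such times in $[0,T]$ has measure $O(\vartheta^2)$.

*Step 2: a short curve agrees with $\hat f$ whenever $|f|\ge\varepsilon N$.* The image of $\bar f$ has measure zero in $\mathbb R^{n+1}$. Hence there is a vector $\alpha$ with $|\alpha|\le\Delta$ such that $Y:=(\bar f+\alpha)/\bar N$ does not vanish on $[0,T]$. For each $a$, the function $a^\top(\bar f+\alpha)$ is a polynomial of degree at most $m$ in $e^{-t}$. Lemma 1 gives $\ell(\hat Y)\le m\pi$.

Since $1/\bar N$ is monotone and at most $1$, the function $f/\bar N-Y$ has supremum norm and variation at most $2\Delta$. Moreover, $|Y|^2$ is a ratio of polynomials of degree at most $2m$ in $e^{-t}$. Thus $[0,T]$ splits into at most $4m$ intervals on which $|Y|$ is monotone. It follows that $1/\max\{|Y|,\varepsilon/2\}$ is at most $2/\varepsilon$ and has variation at most $8m/\varepsilon$. Consequently,

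$$Z:=\frac{f/\bar N-Y}{\max\{|Y|,\varepsilon/2\}}$$

has supremum norm and variation $O(\Delta/\varepsilon)=O(\vartheta)$. For small $\varepsilon$, the curve $\Gamma:=(\hat Y+Z)/|\hat Y+Z|$ is well defined and absolutely continuous, with

$$\ell(\Gamma)\le\frac{m\pi+\operatorname{Var}Z}{1-\sup|Z|}\le m\pi+O(\vartheta).$$

If $|f|\ge\varepsilon N$, then $|Y|\ge\varepsilon(1-\Delta)-2\Delta\ge\varepsilon/2$. In that case $\hat Y+Z=f/(\bar N|Y|)$, so $\Gamma=\hat f$.

*Step 3: the length bound.* Let $\Theta:=\theta(R^\top\Gamma,y)\in[0,\pi]$. Jumps occur only where $\Gamma=\hat f$, so they do not increase $\Theta$. During flows, almost everywhere,

$$\dot\Theta\le-\omega/L+L|\dot\Gamma|.$$

Where $|f|>\varepsilon N$, this is (10). Elsewhere $\dot R=0$ and $\omega=0$, and it follows from the Lipschitz bound on $\theta$. Integrating,

$$\int_0^T\omega\,dt\le L\pi+L^2\ell(\Gamma)\le L^2\big((m+1)\pi+O(\vartheta)\big). \tag{16}$$

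For small $\varepsilon$, this is at most $(m+1)\pi+\eta$.

*Step 4: the thrust error.* Where $|f|\ge2\varepsilon N$, Lemma 3 and (10) give $|\xi|/N\le2\theta\le2\omega/(\kappa b)$. Elsewhere $|\xi|/N\le4\varepsilon$. By Steps 1 and 3,

$$I(T)\le\frac{2\big((m+1)\pi+\eta\big)}{\kappa b}+O(\varepsilon\vartheta^2).$$

Choose $\varepsilon$ so that the second term is less than $\varepsilon\vartheta/2$, and then $\kappa$ so that the first is too. These choices do not depend on the solution or on $T$, so (13) is proved.

Finally, let $\|z(0)\|\le\varepsilon$. By (7), $N\le(1+\varepsilon)e^{c\varepsilon\vartheta}\le2$, so $\int_0^\infty|\xi|\,dt\le2\varepsilon$. Integrating (7) gives

$$\|z(t)\|+\int_0^t\|z\|\,ds\le(1+2c)\varepsilon.$$

Hence $|f|\ge1/2>\varepsilon N$ at all times, and $\ell(\hat f)\le2\int_0^\infty\|\dot z\|\,dt=O(\varepsilon)$. The first inequality in (16), with $\Gamma=\hat f$, yields $\ell(x)\le L\pi+L^2O(\varepsilon)$. Since $L\pi<\pi+\eta$, the last assertion holds for small $\varepsilon$. ∎

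Restoring the time scale multiplies both the convergence rate and the bound on $\omega$ by $\gamma$, so either one can be prescribed. The hybrid basic conditions make asymptotic stability robust to small perturbations in the sense of Goebel et al. (2012, Chapter 7). The bound (12) concerns unperturbed solutions.

For a set $U$ of initial values of $z$, define

$$\Lambda^*(U):=\inf\ \sup\ \ell(x).$$

The infimum is over globally exponentially stabilizing controllers with $u\ge0$, and the supremum is over their solutions with $z(0)\in U$ and any initial attitude.

**Corollary 1.** *For all $m,n\ge1$ and $h\ne0$, we have $\Lambda^*(\mathbb R^{m(n+1)})=(m+1)\pi$, whereas $\Lambda^*(U)=\pi$ for every nonempty compact set $U$.*

*Proof.* The first equality combines Theorems 1 and 2. For the second, $x(0)=-\hat h$ forces $\ell(x)\ge\pi$. Conversely, the rescaled state has components $\gamma^{m-j}q^{(j)}/|h|$ for $0\le j\le m-1$. For small $\gamma$, the set $U$ is therefore mapped into $\{\|z\|\le\varepsilon\}$, and Theorem 2 applies. ∎

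## 4 Application to a Quadrotor

We now take $m=n=2$ and $h=-g$, so that

$$\dot p=v,\qquad \dot v=ux+g. \tag{17}$$

The controller of Section 3 applies the thrust $u=|g+2\gamma^2p+3\gamma v|$ and the body angular velocity $\gamma\kappa\sigma\,X\times\nabla V$. Its path length is at most $3\pi+\eta$.

Theorem 1 also limits the constants of semi-global designs. On $\mathbb S^2$, $\mathbb P(|a^\top\hat h|>d)=1-d$ for $d\in[0,1]$. If the trajectory in that theorem satisfies (2) and $\ell(x)\le3\pi(1-d)$ with $d>0$, then $d_T\ge d$ for every $T$. Taking $T=\sqrt{d\rho/(2u_0+2|g|)}$ gives

$$k\ge\frac{d\rho\,e^{\lambda T}}{2(\rho+2)(1+T)}.$$

For fixed $\lambda$ and $u_0$, saving any fixed amount on $3\pi$ thus makes $k$ grow exponentially in $\sqrt\rho$.

### 4.1 Shortest transfers between two states

A *transfer* from $(p_0,v_0,x_0)$ to $(p_1,v_1,x_1)$ in time $T>0$ is a trajectory of (17) on $[0,T]$ with these endpoints and $u\ge0$. Define

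$$A:=p_1-p_0-Tv_0-\tfrac12T^2g,\qquad B:=p_0-p_1+Tv_1-\tfrac12T^2g.$$

**Theorem 3.** *A transfer with $\ell(x)\le3\pi$ always exists. If $A\ne0$ and $B\ne0$, then the infimum of $\ell(x)$ over all transfers is*

$$\angle(x_0,A)+\angle(A,B)+\angle(B,x_1). \tag{18}$$

*Proof.* The conditions on position and velocity are equivalent to

$$\int_0^T(T-t)\,ux\,dt=A,\qquad \int_0^Tt\,ux\,dt=B. \tag{19}$$

For the lower bound, let $a$ be orthogonal to none of $x_0,A,B,x_1$. We claim that there are $0<t_1\le t_2<T$ at which $a^\top x$ has the signs of $a^\top A$ and $a^\top B$, respectively. If these signs agree, the claim follows from (19) and $u\ge0$.

Otherwise we may assume $a^\top A<0<a^\top B$. If the claim fails, then by continuity $a^\top x$ has no $2$-pattern on $[0,T]$. Lemma 2 gives $\tau\in[0,T]$ with $(\tau-t)a^\top x\ge0$, so

$$0\le\int_0^T(\tau-t)\,u\,a^\top x\,dt=\frac\tau T\,a^\top A-\Big(1-\frac\tau T\Big)a^\top B<0.$$

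This contradiction proves the claim. Hence $S_x(a)$ is at least the number of sign changes in $(a^\top x_0,a^\top A,a^\top B,a^\top x_1)$. By Lemma 1 and (3), $\ell(x)$ is at least (18).

For the upper bound, we use a two-burn maneuver of the kind familiar from spaceflight (cf. Lawden, 1963). Choose disjoint closed intervals of positive length in $(0,T)$, with midpoints $s_1<s_2$. Let $ux$ be constant on each of them and zero elsewhere, with integrals

$$J_1=\frac{s_2A-(T-s_2)B}{T(s_2-s_1)},\qquad J_2=\frac{(T-s_1)B-s_1A}{T(s_2-s_1)}.$$

Then (19) holds. While the thrust is off, move $x$ along minimal geodesics through $x_0,\hat J_1,\hat J_2,x_1$, omitting any vanishing $J_i$. The length is at most $3\pi$. As $s_1\to0$ and $s_2\to T$, we have $J_1\to A/T$ and $J_2\to B/T$. If $A,B\neq0$, the length tends to (18). ∎

For example, let the vehicle start at rest and upside down, at distance $\rho$ below a hover point. Then (18) equals $\pi$ if $T>\sqrt{2\rho/|g|}$ and $3\pi$ if $T<\sqrt{2\rho/|g|}$. In the second case, no sideways or nonplanar maneuver improves on three half turns.

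That case also occurs with bounded thrust. If $|g|<\bar u$ and $u\le\bar u$, full thrust upward and then downward, with fast flips, completes the climb in a time approaching $\sqrt{4\rho\bar u/(\bar u^2-|g|^2)}$. This is less than $\sqrt{2\rho/|g|}$ once $\bar u>(1+\sqrt2)|g|$.

**Corollary 2.** *Fix a terminal state and impose $|\dot x|\le\bar\omega$, where $\bar\omega>0$. If $T>3\pi/\bar\omega$, every initial state admits a transfer in time $T$. If $T<3\pi/\bar\omega$, some initial state does not.*

*Proof.* In the first case, place the burns so that each of the three gaps lasts at least $\pi/\bar\omega$. In the second, use that $(p_0,v_0)\mapsto(A,B)$ is onto, and choose $A=x_1$ and $B=x_0=-x_1$. Then (18) equals $3\pi$. ∎

### 4.2 Path length versus transfer time

Fix the units of length and time, and let $\rho>0$. Let $T^*(\Lambda,\rho)$ be the infimum of the times $T$ such that every state with $|p_0|\le\rho$ and $|v_0|\le\rho$ admits a transfer to the hover state $(0,0,\hat h)$ in time $T$ with $\ell(x)\le\Lambda$.

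**Theorem 4.** *With no upper bounds on thrust or angular velocity, the following hold.*

1. *If $\Lambda\le\pi$, then $T^*=\infty$.*
2. *If $\pi<\Lambda\le2\pi$ and $\phi:=\min\{\Lambda-\pi,\pi/2\}$, then*
$$\lim_{\rho\to\infty}\frac{T^*}{\rho}=\frac2{|g|\sin\phi}.$$
3. *If $2\pi<\Lambda<3\pi$, $\phi:=\min\{\Lambda-2\pi,\pi/2\}$ and $\rho\ge2|g|/\sin\phi$, then*
$$T^*=\sqrt{\frac{2\rho}{|g|\sin\phi}}.$$
4. *If $\Lambda\ge3\pi$, then $T^*=0$.*

*Proof.* Let $H:=|g|T^2/2$, so that $A=H\hat h-p_0-Tv_0$ and $B=H\hat h+p_0$. Over the nonzero points of the ball with center $H\hat h$ and radius $s$, the supremum of the angle with $\hat h$ is $\arcsin(s/H)$ if $s\le H$, and $\pi$ if $s>H$. In each lower bound we take $x_0=-\hat A$, so that (18) becomes

$$\pi+\angle(A,B)+\angle(B,\hat h). \tag{20}$$

For item 1, take $p_0=0$ and $v_0\ne0$ orthogonal to $h$. Then (20) exceeds $\pi$ for every $T$. Item 4 is the first assertion of Theorem 3.

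For item 2, suppose that $T<2\rho/(|g|\sin\phi)$, that is, $T\rho/H>\sin\phi$. If $T\rho\le H$, then $\phi=\Lambda-\pi$. Take $p_0=0$ and choose $v_0$ with $\angle(A,\hat h)>\phi$, so that (20) exceeds $\Lambda$. If $T\rho>H$, take a small $p_0\ne0$ orthogonal to $h$, a small $s>0$, and $v_0=(H\hat h-p_0+sB)/T$. Then $|v_0|\le\rho$ and $A=-sB$, so (20) exceeds $2\pi$. Thus $T^*\ge2\rho/(|g|\sin\phi)$.

Conversely, let $T=s\rho$ with $s>2/(|g|\sin\phi)$. For large $\rho$, both $A$ and $B$ are nonzero for all admissible states, and (18) is at most

$$\pi+\arcsin\frac{(1+T)\rho}H+2\arcsin\frac\rho H.$$

As $\rho\to\infty$, this tends to $\pi+\arcsin(2/(s|g|))<\Lambda$. Item 2 follows.

For item 3, suppose that $T$ exceeds the stated value. Then $\rho/H<\sin\phi$, so $B\ne0$ and $\angle(B,\hat h)<\phi$. With burns close to the endpoints, the two-burn maneuver has length at most $2\pi+\angle(J_2,\hat h)<\Lambda$, even if $A=0$.

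If $T$ is less than the stated value, then $\rho/H>\sin\phi$. Either $\rho>H$, or $\rho\le H$ and $\phi=\Lambda-2\pi$. In both cases some admissible $p_0$ gives $B\ne0$ and $\angle(B,\hat h)>\Lambda-2\pi$. Take $v_0=|g|T\hat h$, which is admissible because $\rho\ge2|g|/\sin\phi$. Then $A=-B$, and (20) exceeds $\Lambda$. ∎

## 5 Conclusions

When a direction on $\mathbb S^n$ drives $m$ integrators through a nonnegative thrust, the geodesic bound $\pi$ can be approached on each compact set of initial states. For global exponential stabilization from all initial states, the sharp constant is $(m+1)\pi$, and synergistic hybrid feedback approaches it. For the quadrotor, formula (18) shows how much time is lost by allowing less than $3\pi$. We have not determined whether some feedback attains $(m+1)\pi$ exactly, or whether the upper bound persists with torque inputs.

## Appendix A. Auxiliary results

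Throughout, $|h|=1$. The first lemma compares a solution to (6) with an unforced solution, uniformly in $T$ and in the initial state. As in the asymptotic integration of Levinson (1948), different modes are matched at different times.

**Lemma A.1.** *Suppose that (6) holds on $[0,T]$ with $\xi$ integrable, and that $I:=\int_0^T|\xi|/N\,dt\le1/(2c)$. Then there are $\alpha_1,\dots,\alpha_m$ such that the functions (14) satisfy (15) with $4cI$ in place of $\Delta$.*

*Proof.* Given $(t_1,\dots,t_m)\in[0,T]^m$, set $\alpha_j:=e^{jt_j}w_j(t_j)$ and define $\bar N$ by (14). The function $e^{jt}\bar N(t)$ is strictly convex, being the sum of $e^{jt}$ and convex functions. Its minimizer $t_j'$ on $[0,T]$ is unique, and therefore depends continuously on $(t_1,\dots,t_m)$. By Brouwer's fixed point theorem, we can choose the $t_j$ so that $t_j'=t_j$ for all $j$.

Then $G_j:=e^{-jt}/\bar N$ is nondecreasing on $[0,t_j]$ and nonincreasing on $[t_j,T]$. By (6),

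$$\zeta_j(t):=\frac{w_j(t)-\alpha_je^{-jt}}{\bar N(t)}=c_jG_j(t)\int_{t_j}^te^{js}\xi(s)\,ds.$$

Let $\bar I:=\int_0^T|\xi|/\bar N\,dt$. Since $G_j(t)\le G_j(s)$ for $s$ between $t_j$ and $t$, we have $|\zeta_j|\le|c_j|\bar I$. By Fubini's theorem,

$$\int_{t_j}^T|\dot G_j(t)|\int_{t_j}^te^{js}|\xi(s)|\,ds\,dt=\int_{t_j}^T\big(G_j(s)-G_j(T)\big)e^{js}|\xi(s)|\,ds\le\int_{t_j}^T\frac{|\xi|}{\bar N}\,ds.$$

The symmetric estimate holds on $[0,t_j]$. The product rule then gives $\operatorname{Var}\zeta_j\le2|c_j|\bar I$.

Now $(f-\bar f)/\bar N=\sum_j\zeta_j$ and $|N/\bar N-1|\le\sum_j|\zeta_j|\le c\bar I$. The latter bound implies $\bar I\le(1+c\bar I)I$, hence $\bar I\le2I$. All three estimates follow. ∎

**Lemma A.2.** *There is $c_0>0$, depending only on $m$ and $n$, with the following property. For all $\alpha_1,\dots,\alpha_m$ and all $d\in(0,2^{-m}c_0]$, the set $\{t:|\bar f(t)|\le d\bar N(t)\}$ has measure at most $8m(d/c_0)^{1/m}$.*

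*Proof.* Let $\alpha_0:=h$. Choose $c_0$ such that $\mathbb P(|a^\top r|<c_0)<1/(m+1)$. By rotational invariance and a union bound, some $a\in\mathbb S^n$ satisfies $|a^\top\alpha_j|\ge c_0|\alpha_j|$ for $0\le j\le m$. Factor

$$P(s):=\sum_{j=0}^m(a^\top\alpha_j)s^j=P(0)\prod_i(1-s/s_i),$$

where $P(0)\ne0$ and there are at most $m$ complex roots $s_i$. For $s=e^{-t}$, comparison of coefficients gives

$$c_0\bar N\le\sum_j|a^\top\alpha_j|s^j\le|P(0)|\prod_i\big(1+s/|s_i|\big).$$

Since $|\bar f|\ge|P(s)|$, it follows that

$$\frac{|\bar f|}{\bar N}\ge c_0\prod_i\frac{\big||s_i|-s\big|}{|s_i|+s}=c_0\prod_i\Big|\tanh\frac{t+\log|s_i|}2\Big|.$$

If the left side is at most $d$, then some factor is at most $(d/c_0)^{1/m}\le1/2$. For that factor, $\big|t+\log|s_i|\big|\le4(d/c_0)^{1/m}$. The set is therefore covered by at most $m$ intervals of length $8(d/c_0)^{1/m}$. ∎
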